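# A Short Proof of the General Tail Bounds for Non-Smooth Stochastic Mirror Descent

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short, self-contained proof of the general tail bound of Eldowa and Paudice for the last iterate of Stochastic Mirror Descent, under the same hypotheses and with smaller constants. The proof follows the square root of a single non-negative potential. Taking the square root normalizes the noise martingale, so that no self-bounding or maximal inequality is needed. A variant of this step recovers their general bound for the average iterate. As a by-product, we remove a factor $\log(1/\delta)$ from their last iterate rates under both sub-Weibull and polynomially tailed noise.

## 1 Introduction

*Stochastic Mirror Descent* (SMD), which includes *Stochastic (sub-)Gradient Descent* (SGD) as its Euclidean case, is a basic method for minimizing a convex Lipschitz function from noisy subgradients. After $T$ steps, its expected error is of order $1/\sqrt T$ up to logarithmic factors. Guarantees that hold with probability $1-\delta$ are harder to obtain, particularly when the noise is heavy-tailed, the domain is unbounded, and the output is the last iterate.

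Eldowa and Paudice (2024) handle these three difficulties together. Their main theorem bounds the tail of the last iterate's error in terms of two other tails: that of the average error, and that of a weighted sum of squared noise norms. Beyond this, only a bounded conditional variance is required of the noise. The proof unrolls a recursion over suffix averages, which produces a martingale with increments of uncontrolled size. A second unrolling bounds the quadratic variations of this martingale by its own maximum. A new maximal inequality for self-bounding martingales then resolves the circularity.

We show that the circularity can be avoided. We use a non-negative potential $\Phi_t$ whose final value dominates the error of the last iterate, and whose martingale increment is at most a multiple of $\sqrt{\Phi_t}$ times the norm of the noise. By concavity, the square root of the potential is then driven by a martingale whose increments are bounded by the noise alone, and one Chernoff bound finishes the proof.

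We first apply the square root to the average iterate (Section 4), where the original argument is already short and the gain is modest. The main proof is in Section 5 and does not depend on Section 4. It uses two known facts, the one-step inequality of mirror descent and an inequality of Bercu and Touati (2008), and we prove each in a few lines.

## 2 Related Works

For the *last iterate*, the comparison with earlier iterates and the weights $\alpha_j$ used below go back to Shamir and Zhang (2013). Harvey et al. (2019) derive tail bounds from this comparison through a generalized Freedman inequality, and Eldowa and Paudice (2024) extend that route to heavier tails. Another route uses the moving comparator of Zamani and Glineur (2025). With it, Liu and Zhou (2024) obtain tail bounds for composite SMD on unbounded domains, treating sub-Gaussian and sub-Weibull noise separately. Their results cover more objectives and step sizes than ours, but are tied to these noise classes. Liu (2026) proves optimal last iterate tail bounds for clipped SGD.

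*Potential functions* for the last iterate are also known. Peng et al. (2026) analyze clipped SGD on smooth objectives by combining an average of past errors with the distance to an average of past iterates, and control this potential with a stopped Freedman inequality. Grimmer and Shen (2026), Condat and Richtárik (2026), and Ou et al. (2026) work with Moreau envelopes whose parameter shrinks over time. Our potential belongs to this family: it is a weighted sum, over past iterates, of the function minimized in a Bregman version of such an envelope.

For *unbounded domains*, Liu et al. (2023) control the noise martingale with deterministic weights, while Nguyen et al. (2023) and Eldowa and Paudice (2024) divide by a running maximum of distances when studying the average iterate. Taking a square root to normalize a martingale term is classical, as in the passage from a squared Bessel process to a Bessel process. The computation in Section 4 is in the spirit of the pathwise inequalities of Beiglböck and Siorpaes (2015). Our contribution is to combine the square root with a potential that yields the general last iterate theorem directly.

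## 3 Problem Setting

We adopt the setting of Eldowa and Paudice (2024). Let $\mathcal X\subseteq\mathbb R^d$ be non-empty, closed, and convex, and let $f:\mathcal X\to\mathbb R$ be convex with minimum $f^*=f(x^*)$. Fix a norm $\|\cdot\|$ with dual norm $\|\cdot\|_*$. A query at $x_t$ returns $\hat g_t=g_t-\xi_t$ with $g_t\in\partial f(x_t)$. The history is a filtration $(\mathcal F_t)_t$ for which $x_t$ is $\mathcal F_{t-1}$-measurable and $\xi_t$ is $\mathcal F_t$-measurable. We write $\mathbb E_t=\mathbb E[\,\cdot\mid\mathcal F_{t-1}]$ and assume that $\mathbb E_t\xi_t=0$.

**Assumption 1.** The regularizer $\psi:\mathbb R^d\to(-\infty,+\infty]$ is closed and $1$-strongly convex with respect to $\|\cdot\|$. Its domain contains $\mathcal X$ and has a non-empty interior, on which $\psi$ is differentiable. Either this interior contains $\mathcal X$, or $\|\nabla\psi\|_2$ tends to infinity along every interior sequence that converges to a boundary point.

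The Bregman divergence $B_\psi(x,y)=\psi(x)-\psi(y)-\langle\nabla\psi(y),x-y\rangle$ thus satisfies $B_\psi(x,y)\ge\frac12\|x-y\|^2$.

> **Algorithm 1 (SMD).** Fix $x_1\in\mathcal X\cap\operatorname{int}(\operatorname{dom}\psi)$ and positive, non-increasing learning rates $(\eta_t)_t$. For $t\ge1$, set
> $$x_{t+1}=\operatorname*{argmin}_{x\in\mathcal X}\ \eta_t\langle\hat g_t,x\rangle+B_\psi(x,x_t).$$

Under Assumption 1, the iterates are well defined and stay in $\operatorname{int}(\operatorname{dom}\psi)$ (Beck and Teboulle, 2003; Orabona, 2023, Section 6.4).

**Assumption 2.** For some $G>0$, every subgradient $g$ of $f$ at a point of $\mathcal X$ satisfies $\|g\|_*\le G$.

**Assumption 3.** For some $\sigma>0$ and all $t$, $\mathbb E_t\|\xi_t\|_*^2\le\sigma^2$.

The two theorems need no other assumptions. For concrete rates, we use one of the following noise models, each of which implies Assumption 3.

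**Assumption 4.** For some $\theta\ge1$, $\phi>0$, and all $t$, $\mathbb E_t\exp\big((\|\xi_t\|_*/\phi)^{1/\theta}\big)\le2$.

**Assumption 5.** For some $p\ge2$, $\phi>0$, and all $t$, $\mathbb E_t\|\xi_t\|_*^p\le\phi^p$.

Write $\Delta_t=f(x_t)-f^*$, $\bar x_T=\frac1T\sum_{t=1}^Tx_t$, and $a_+=\max\{a,0\}$. The algorithm enters the analysis only through the standard one-step inequality, proved in Appendix A: for every $y\in\mathcal X$,

$$
B_\psi(y,x_{t+1})+\eta_t\big(f(x_t)-f(y)\big)\le B_\psi(y,x_t)+\eta_t\langle\xi_t,x_t-y\rangle+\eta_t^2\big(G^2+\|\xi_t\|_*^2\big).\tag{1}
$$

## 4 Average Iterate Analysis

The natural potential for the average iterate is $P_t=B_\psi(x^*,x_t)+\sum_{s<t}\eta_s\Delta_s$. The hypothesis of Eldowa and Paudice (2024) is phrased through the running maximum

$$
D_t=\max\Big\{\gamma,\ \max_{s\le t}\sqrt{B_\psi(x^*,x_s)}\Big\}.
$$

To match it, we write $2\sqrt{P_t}=\inf_{r>0}(r+P_t/r)$ and follow the value at $r=D_t$.

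**Theorem 1.** *Suppose that Assumptions 1–3 hold. Let $\delta\in(0,1)$ and $Y_1,Y_2>0$, set $\gamma=\big(Y_2+\sum_{t=1}^T\eta_t^2(G^2+\sigma^2)\big)^{1/2}$, and suppose that*

$$
\mathbb P\Big(\sum_{t=1}^T\eta_t\Big\langle\xi_t,\frac{x_t-x^*}{\sqrt2D_t}\Big\rangle>Y_1\Big)\le\frac\delta2,
\qquad
\mathbb P\Big(\sum_{t=1}^T\eta_t^2\big(\|\xi_t\|_*^2-\mathbb E_t\|\xi_t\|_*^2\big)>Y_2\Big)\le\frac\delta2 .
$$

*Then, with probability at least $1-\delta$,*

$$
f(\bar x_T)-f^*\le\frac1T\sum_{t=1}^T\Delta_t\le\frac{5}{2\eta_TT}\Big(B_\psi(x^*,x_1)+\gamma^2+Y_1^2\Big).
$$

*Proof.* Either $D_{t+1}=D_t$ or $D_t<D_{t+1}\le\sqrt{P_{t+1}}$. Since $r\mapsto r+P_{t+1}/r$ decreases on $(0,\sqrt{P_{t+1}}]$, in both cases

$$
D_{t+1}+\frac{P_{t+1}}{D_{t+1}}\le D_t+\frac{P_t}{D_t}+\frac{P_{t+1}-P_t}{D_t}.
$$

Sum over $t\le T$ and bound $P_{t+1}-P_t$ by (1) with $y=x^*$. As $D_t\ge\gamma$ and $D_1+P_1/D_1\le\gamma+2\sqrt{P_1}$, we obtain

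$$
2\sqrt{P_{T+1}}\le\gamma+2\sqrt{P_1}+\sum_{t=1}^T\eta_t\Big\langle\xi_t,\frac{x_t-x^*}{D_t}\Big\rangle+\frac1\gamma\sum_{t=1}^T\eta_t^2\big(G^2+\|\xi_t\|_*^2\big).
$$

With probability at least $1-\delta$, the last two terms are at most $\sqrt2Y_1$ and $\gamma$ respectively. Cauchy–Schwarz then gives

$$
\eta_T\sum_{t=1}^T\Delta_t\le P_{T+1}\le\Big(\sqrt{P_1}+\gamma+\frac{Y_1}{\sqrt2}\Big)^2\le\frac52\big(P_1+\gamma^2+Y_1^2\big).
$$

The first inequality of the theorem follows from the convexity of $f$. ∎

The original statement has $3(P_1+\gamma^2+2Y_1^2)$ in place of $\frac52(P_1+\gamma^2+Y_1^2)$, and it requires $Y_1$ to bound all the partial sums of the first martingale. It therefore follows from Theorem 1.

## 5 Last Iterate Analysis

Throughout this section, $\eta_t=\eta/\sqrt t$ for some $\eta>0$. Let $m=\lceil T/2\rceil$ and $N=T-m+1\ge T/2$, and define

$$
\alpha_j=\frac1{(T-j)(T-j+1)},\qquad\rho_t=\sum_{j=m}^{\min\{t,T-1\}}\alpha_j .
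$$

We assume $T\ge2$ until Theorem 2. The sums telescope, giving

$$
\rho_t=\frac1{T-t}-\frac1N\quad(m\le t<T),\qquad\rho_T=1-\frac1N\ge\frac12,\qquad\sum_{t=m}^T\rho_t=\sum_{k=1}^{N-1}\frac1k\le\log(4T).\tag{2}
$$

Each use of (1) with a suboptimal comparator $y$ costs $\eta_t(f(y)-f^*)$. We pay for all the remaining steps in advance by setting

$$
H_t(y)=B_\psi(y,x_t)+(T-t+1)\,\eta_t\big(f(y)-f^*\big)\ \ge0 .
$$

For $m\le t\le T$, the potential and the associated direction are

$$
\Phi_t=\sum_{j=m}^{t-1}\alpha_jH_t(x_j),\qquad w_t=\sum_{j=m}^{t-1}\alpha_j(x_t-x_j).
$$

Both are $\mathcal F_{t-1}$-measurable, and $\Phi_m=0$.

**Lemma 1.** *Let $c_t=\eta_t\Delta_t/N+\rho_t\eta_t^2(G^2+\|\xi_t\|_*^2)$. Under Assumptions 1 and 2, for $m\le t<T$,*

$$
\text{(i) }\ \Phi_{t+1}-\Phi_t\le c_t+\eta_t\langle\xi_t,w_t\rangle,\qquad
\text{(ii) }\ \|w_t\|^2\le2\rho_t\Phi_t,\qquad
\text{(iii) }\ \eta_T\Delta_T\le2\Phi_T+\tfrac12\eta_T^2G^2 .
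$$

*Proof.* (i) By (1) and $\eta_{t+1}\le\eta_t$,

$$
H_{t+1}(y)\le H_t(y)-\eta_t\Delta_t+\eta_t\langle\xi_t,x_t-y\rangle+\eta_t^2\big(G^2+\|\xi_t\|_*^2\big).
$$

Take $y=x_j$, multiply by $\alpha_j$, and sum over $m\le j\le t$. The left side becomes $\Phi_{t+1}$. By (2), the first two terms on the right become

$$
\Phi_t+\alpha_tH_t(x_t)-\rho_t\eta_t\Delta_t=\Phi_t+\Big(\frac1{T-t}-\rho_t\Big)\eta_t\Delta_t=\Phi_t+\frac{\eta_t\Delta_t}N .
$$

The last two become $\eta_t\langle\xi_t,w_t\rangle+\rho_t\eta_t^2(G^2+\|\xi_t\|_*^2)$.

(ii) The triangle and Cauchy–Schwarz inequalities give $\|w_t\|^2\le\rho_t\sum_{j=m}^{t-1}\alpha_j\|x_t-x_j\|^2$, and $\|x_t-x_j\|^2\le2H_t(x_j)$.

(iii) For any $y\in\mathcal X$,

$$
\eta_T\big(f(x_T)-f(y)\big)\le\eta_TG\|x_T-y\|\le B_\psi(y,x_T)+\tfrac12\eta_T^2G^2,
$$

that is, $\eta_T\Delta_T\le H_T(y)+\frac12\eta_T^2G^2$. Average over $y=x_m,\dots,x_{T-1}$ with weights $\alpha_j/\rho_T$, and use $\rho_T\ge\frac12$. ∎

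By (ii), the martingale term in (i) scales with $\sqrt{\Phi_t}$. Passing to the square root cancels this factor.

**Lemma 2.** *Fix a constant $\gamma>0$, and let*

$$
r_t=\sqrt{\gamma^2+\Phi_t},\qquad d_t=\eta_t\Big\langle\xi_t,\frac{w_t}{r_t}\Big\rangle,\qquad M=\sum_{t=m}^{T-1}d_t .
$$

*Under Assumptions 1–3, $(d_t)_{m\le t<T}$ is a martingale difference sequence with $d_t^2\le2\eta_t^2\rho_t\|\xi_t\|_*^2$. Moreover, whenever $\sum_{t=m}^{T-1}c_t\le\gamma^2$,*

$$
\eta_T\Delta_T\le4\gamma^2+2M_+^2+\tfrac12\eta_T^2G^2 .
$$

*Proof.* The first claim holds because $w_t/r_t$ is $\mathcal F_{t-1}$-measurable and, by Lemma 1(ii), has norm at most $\sqrt{2\rho_t}$. By the concavity of the square root, Lemma 1(i), $c_t\ge0$, and $r_t\ge\gamma$,

$$
r_{t+1}-r_t\le\frac{\Phi_{t+1}-\Phi_t}{2r_t}\le\frac{c_t}{2\gamma}+\frac{d_t}2 .
$$

Summing from $r_m=\gamma$ gives $r_T\le\frac32\gamma+\frac12M_+$, so $\gamma^2+\Phi_T=r_T^2\le3\gamma^2+M_+^2$. Now apply Lemma 1(iii). ∎

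It remains to bound the final value of a martingale whose increments are dominated by the noise. The following known inequality suffices.

**Proposition 1** (Bercu and Touati, 2008, Theorem 2.1, one-sided form). *For a finite sequence of square integrable martingale differences $(d_t)_t$, let $M=\sum_td_t$ and $V=\sum_t(d_t^2+\mathbb E_td_t^2)$. Then $\mathbb P(M\ge x,\ V\le v)\le e^{-x^2/(2v)}$ for all $x,v>0$.*

*Proof.* For every real $u$, we have $e^{u-u^2/2}\le1+u+u^2/2$. Indeed, $u-u^2/2\le\log(1+u)$ if $u\ge0$, and $e^u\le1+u+u^2/2$ if $u\le0$. Hence $\mathbb E_te^{\lambda d_t-\lambda^2d_t^2/2}\le e^{\lambda^2\mathbb E_td_t^2/2}$, and the tower rule gives $\mathbb Ee^{\lambda M-\lambda^2V/2}\le1$. Apply Markov's inequality with $\lambda=x/v$. ∎

**Theorem 2.** *Suppose that Assumptions 1–3 hold and $\eta_t=\eta/\sqrt t$. Let $T\ge1$, $\delta\in(0,1)$, and $\Xi_1,\Xi_2>0$ satisfy*

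$$
\mathbb P\Big(\frac1{\sqrt T}\sum_{t=1}^T\Delta_t>\Xi_1\Big)\le\frac\delta3,
\qquad
\mathbb P\Big(\sum_{t=m}^T\rho_t\big(\|\xi_t\|_*^2-\mathbb E_t\|\xi_t\|_*^2\big)>\Xi_2\Big)\le\frac\delta3 .
$$

*Then, with probability at least $1-\delta$,*

$$
f(x_T)-f^*\le\frac1{\sqrt T}\Big(12\,\Xi_1+9\eta G^2\log(4T)+24\eta\big(\Xi_2+2\sigma^2\log(4T)\big)\log(3/\delta)\Big).
$$

*Proof.* For $T=1$, the first hypothesis already gives the claim. For $T\ge2$, let $\ell=\log(4T)$ and $W=\Xi_2+2\sigma^2\ell$, and use Lemma 2 with

$$
\gamma^2=\frac{2\eta}T\big(\sqrt2\,\Xi_1+\eta G^2\ell+\eta W\big).\tag{3}
$$

Outside the two events in the hypotheses, $\sum_{t=1}^T\Delta_t\le\sqrt T\,\Xi_1$ and, by (2),

$$
\sum_{t=m}^T\rho_t\big(\|\xi_t\|_*^2+\mathbb E_t\|\xi_t\|_*^2\big)\le W.
$$

Since $N\ge T/2$ and $\eta_t^2\le2\eta^2/T$ for $t\ge m$, these bounds imply

$$
\sum_{t=m}^{T-1}c_t\le\gamma^2\qquad\text{and}\qquad\sum_{t=m}^{T-1}\big(d_t^2+\mathbb E_td_t^2\big)\le\frac{4\eta^2W}T .
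$$

By Proposition 1, after excluding one more event of probability at most $\delta/3$, we also have $M_+^2\le8\eta^2W\log(3/\delta)/T$. Multiplying the conclusion of Lemma 2 by $T/\eta$ yields

$$
\sqrt T\,\Delta_T\le8\big(\sqrt2\,\Xi_1+\eta G^2\ell+\eta W\big)+16\eta W\log(3/\delta)+\tfrac12\eta G^2 .
$$

The claim follows because $\ell\ge1$ and $\log(3/\delta)\ge1$. ∎

Eldowa and Paudice (2024) state the hypotheses through two functions $\Xi_1(\cdot)$ and $\Xi_2(\cdot)$, which they evaluate at $\delta/3$. Their conclusion is the one above with $70$, $35\sqrt2$, and $315\sqrt2$ in place of $12$, $9$, and $24$. Theorem 2 therefore contains their last iterate theorem in full.

The factor $\log(3/\delta)$ enters only through Proposition 1. As Lemma 2 holds on every sample path, we may instead bound $M$ with an inequality suited to the noise model. This gives the following corollary, proved in Appendix B.

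**Corollary 1.** *Suppose that Assumptions 1 and 2 hold and $\eta_t=\eta/\sqrt t$. For any $T\ge1$ and $\delta\in(0,1)$, each of the following holds with probability at least $1-\delta$, where $C$ depends only on $\theta$ in (i) and only on $p$ in (ii).*

*(i) Under Assumption 4,*

$$
f(x_T)-f^*\le\frac{C\log(eT)}{\sqrt T}\Big(\frac{B_\psi(x^*,x_1)}\eta+\eta\big(G^2+\phi^2\log^{2\theta}(e/\delta)\big)\Big).
$$

*(ii) Under Assumption 5,*

$$
f(x_T)-f^*\le\frac{C\log(eT)}{\sqrt T}\Big(\frac{B_\psi(x^*,x_1)}\eta+\eta\big(G^2+\phi^2\delta^{-2/p}\big)\Big).
$$

The corresponding bounds of Eldowa and Paudice (2024) feature $\log^{2\theta+1}(e/\delta)$ and $\delta^{-2/p}\log(e/\delta)$, the latter for $p>4$. Corollary 1 matches their bounds for the average iterate under the same schedule. Sub-Weibull rates for the last iterate also appear in Liu and Zhou (2024), and we claim no priority for part (i).

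## A The One-Step Inequality for Stochastic Mirror Descent

We prove (1). The optimality condition for $x_{t+1}$ and the definition of $B_\psi$ give

$$
\eta_t\langle\hat g_t,x_{t+1}-y\rangle\le\langle\nabla\psi(x_t)-\nabla\psi(x_{t+1}),x_{t+1}-y\rangle=B_\psi(y,x_t)-B_\psi(y,x_{t+1})-B_\psi(x_{t+1},x_t).
$$

Young's inequality and strong convexity give

$$
\eta_t\langle\hat g_t,x_t-x_{t+1}\rangle\le\tfrac12\eta_t^2\|\hat g_t\|_*^2+B_\psi(x_{t+1},x_t).
$$

Add the two inequalities, then use $\langle\hat g_t,x_t-y\rangle\ge f(x_t)-f(y)-\langle\xi_t,x_t-y\rangle$ and $\frac12\|\hat g_t\|_*^2\le G^2+\|\xi_t\|_*^2$. ∎

## B Proof of Corollary 1

Theorems 1 and 2 do not use this appendix. Let $K(\delta)=C_0\phi^2\log^{2\theta}(e/\delta)$ under Assumption 4 and $K(\delta)=C_0\phi^2\delta^{-2/p}$ under Assumption 5, where $C_0$ is a sufficiently large constant depending only on $\theta$ or $p$ respectively.

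The next lemma is standard. Its truncation argument follows Madden et al. (2020) and Bakhshizadeh et al. (2023), with a weighted union bound as in Eldowa and Paudice (2024).

**Lemma 3.** *Let $(a_t)_t$ be finitely many positive constants with $A=\sum_ta_t^2$, and let $u_t$ be $\mathcal F_{t-1}$-measurable with $\|u_t\|\le1$. Under Assumption 4 or 5, for any $\delta\in(0,1)$, each of the following holds with probability at least $1-\delta$:*

$$
S:=\sum_ta_t^2\|\xi_t\|_*^2\le AK(\delta),\qquad\sum_ta_t\langle\xi_t,u_t\rangle\le\sqrt{AK(\delta)} .
$$

*Proof.* By scaling, let $A=\phi=1$. Put $Z_t=\|\xi_t\|_*$ and $X_t=a_t\langle\xi_t,u_t\rangle$, so that $|X_t|\le a_tZ_t$.

Under Assumption 5, Jensen's inequality gives $\mathbb ES^{p/2}\le1$. Burkholder's inequality (Burkholder, 1973) states that martingale differences satisfy $\mathbb E|\sum_tX_t|^p\le C_p\,\mathbb E(\sum_tX_t^2)^{p/2}$ for $p>1$, with $C_p$ depending only on $p$. As $\sum_tX_t^2\le S$, both claims follow from Markov's inequality.

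Under Assumption 4, let $L=2\theta\log(e/\delta)$, so that $L\ge2\theta$ and $3e^{-L}\le\delta$. The inequality $y^k\le k^ke^y$, for $y\ge0$ and $k>0$, gives $\mathbb E_tZ_t^q\le2(\theta q)^{\theta q}$ for $q>0$. By Jensen's inequality, $\mathbb ES^L\le2(2\theta L)^{2\theta L}$. Hence $\mathbb P\big(S>2e(2\theta L)^{2\theta}\big)\le e^{-L}$, which proves the first claim.

For the second claim, $a_t\le1$ and $a_t^{-1/\theta}\ge1+\theta^{-1}\log(1/a_t)$ yield

$$
\sum_t\mathbb P(X_t>L^\theta)\le2\sum_t\exp\big(-La_t^{-1/\theta}\big)\le2e^{-L}\sum_ta_t^{L/\theta}\le2e^{-L}.
$$

Let $\tilde X_t=\min\{X_t,L^\theta\}$ and $\lambda=\frac12L^{1-\theta}\le1$. Then $\mathbb E_t\tilde X_t\le0$ and $\lambda(\tilde X_t)_+\le\frac12(\tilde X_t)_+^{1/\theta}\le\frac12Z_t^{1/\theta}$. Since $e^y\le1+y+y^2e^{y_+}$ for every real $y$,

$$
\mathbb E_te^{\lambda\tilde X_t}\le1+a_t^2\,\mathbb E_t\big[Z_t^2e^{Z_t^{1/\theta}/2}\big]\le e^{C'a_t^2},\qquad C'=2\sup_{y\ge0}y^{2\theta}e^{-y/2}.
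$$

By the tower rule and Markov's inequality, $\sum_t\tilde X_t\le(L+C')/\lambda\le2(1+C')L^\theta$ with probability at least $1-e^{-L}$. The same bound thus holds for $\sum_tX_t$ with probability at least $1-3e^{-L}\ge1-\delta$. ∎

*Proof of Corollary 1.* Let $K=K(\delta/4)$ and $\ell=\log(4T)$. For $C_0$ large enough, Assumption 3 holds with $\sigma^2\le K$. As $\sum_{t=1}^T\eta_t^2\le\eta^2\ell$, Lemma 3 with $a_t=\eta_t$ and $u_t=(x_t-x^*)/(\sqrt2D_t)$ lets us apply Theorem 1 at level $\delta/2$ with $Y_1^2=Y_2=\eta^2K\ell$. Thus, with probability at least $1-\delta/2$,

$$
\frac1{\sqrt T}\sum_{t=1}^T\Delta_t\le\Xi_1:=\frac52\Big(\frac{B_\psi(x^*,x_1)}\eta+\eta(G^2+3K)\ell\Big).
$$

This settles $T=1$. For $T\ge2$, take $\gamma$ in Lemma 2 from (3), with this $\Xi_1$ and with $W=K\ell$. Apply Lemma 3 over $m\le t<T$ with

$$
a_t=\eta_t\sqrt{2\rho_t},\qquad u_t=\frac{w_t}{r_t\sqrt{2\rho_t}},\qquad A\le\frac{4\eta^2\ell}T .
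$$

With probability at least $1-\delta/2$, it gives both

$$
\sum_{t=m}^{T-1}\rho_t\eta_t^2\|\xi_t\|_*^2\le\frac{2\eta^2W}T\qquad\text{and}\qquad M_+^2\le\frac{4\eta^2W}T .
$$

On the intersection of the two events, $\sum_{t=m}^{T-1}c_t\le\gamma^2$, so Lemma 2 yields

$$
\sqrt T\,\Delta_T\le12\,\Xi_1+9\eta G^2\ell+16\eta K\ell .
$$

Substituting the values of $\Xi_1$ and $K$ proves both parts. ∎
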